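\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ee}{\mathrm{e}}

\title{On the Rate of Convergence of Extended Ritz Values and Refined Vectors
for Regular Quadratic Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let an $m$-dimensional subspace make an angle $\theta$ with an eigenvector of a
quadratic eigenvalue problem (QEP). For a simple eigenvalue and a positive
definite leading coefficient, Huang, Jia and Lin proved that a Ritz value and
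its refined Ritz vector have errors $O(\theta^{1/(2m)})$. We show that this
rate is attained, and we improve it by replacing the Ritz values with at most
$m(2m+1)$ extended Ritz values, obtained deterministically from the same
subspace. For any finite eigenvalue of any regular QEP, one of these values has
error $O(\theta^{1/r})$ as $\theta\to0$, where $r$ is the length of the longest
Jordan chain of that eigenvalue. Its refined vector approaches the eigenspace
at the same rate. No condition is placed on a projected problem. For a simple
eigenvalue, one further small QEP gives errors linear in $\theta$ with explicit
leading constants independent of $m$. In the worst case, the exponent $1/r$ and
these constants are best possible for extraction rules that know only the
action of the coefficients on the subspace and return, respectively, a bounded
list or a single pair. All results are for exact arithmetic.
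\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is concerned with the large quadratic eigenvalue problem (QEP)
\begin{equation}\label{eq:qep}
T(\lambda)x\equiv(\lambda^2M+\lambda D+K)x=0,
\end{equation}
where $M,D,K\in\C^{n\times n}$. We assume that the QEP is regular, that is,
$\det T(\lambda)\not\equiv0$. The spectral theory of \eqref{eq:qep} is developed
in \cite{GLR}, and its applications and solvers are surveyed in \cite{TM}.

Most large scale solvers build an orthonormal $Q\in\C^{n\times m}$ and extract an
approximation to a desired eigenpair $(\lambda_1,x_1)$ from
$\V={\rm span}\{Q\}$. The Rayleigh--Ritz method approximates $\lambda_1$ by a
Ritz value, which is a zero of $\det(Q^HT(\lambda)Q)$. Following Jia
\cite{Jia97}, we associate with any approximate eigenvalue $\nu$ a
\emph{refined vector}
\begin{equation}\label{eq:refined}
z\in\arg\min\{\|T(\nu)v\|:\ v\in\V,\ \|v\|=1\}.
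\end{equation}
It is called a refined Ritz vector when $\nu$ is a Ritz value. The question is
how accurate such approximations are in terms of $\theta=\angle(x_1,\V)$.

Huang, Jia and Lin \cite{HJL} carried the linear theory of Jia and Stewart
\cite{JS} over to \eqref{eq:qep}. If $M=M^H>0$ and $\lambda_1$ is simple, their
Theorems 2.1 and 3.1 give a Ritz value $\mu$ and a refined Ritz vector $z$ with
\begin{equation}\label{eq:old}
|\mu-\lambda_1|=O(\theta^{1/(2m)}),\qquad
\sin\angle(x_1,z)=O(\theta^{1/(2m)}).
\end{equation}
Jia and Zheng \cite{JZ} treated holomorphic problems, with an exponent governed
by the Jordan structure of the projected problem. Jia and Liu
\cite[Theorem 5.10]{JL} obtained the exponent belonging to the original
problem. They assume that $\V$ approximates a whole invariant pair and that the
projected problem satisfies a uniform positiveness condition.

The closest result to ours is due to Shao \cite[Theorem 2]{Shao}, who replaces
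the test space by a Gaussian random one. For a simple eigenvalue of a regular
holomorphic problem and small $\theta$, both errors are then $O(\theta)$ with
probability at least $1-4\delta$. The leading constants in these bounds grow at
least like $\sqrt{m/\delta}$ for the value and $m/\sqrt{\delta}$ for the vector.
One can also minimize the smallest singular value of $T(\lambda)Q$ over
$\lambda$, in the spirit of the minimal perturbation approach to rectangular
pencils \cite{BEGM}. The minimizer over a small disc about $\lambda_1$ is
accurate, by \eqref{eq:sigma} below, but finding it requires locating that disc
and solving a nonconvex problem.

In this paper we improve the rate in \eqref{eq:old} and remove both of its
hypotheses. We replace the single polynomial $\det(Q^HT(\lambda)Q)$ by $2m+1$
polynomials that come from one Cholesky factorization, and we call their zeros
extended Ritz values. No target and no random choice is involved. If $r$ is the
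length of the longest Jordan chain of $\lambda_1$, then one extended Ritz value
$\nu$ and its refined vector $z$ satisfy
\[
|\nu-\lambda_1|=O(\theta^{1/r}),\qquad
\sin\angle(z,\ker T(\lambda_1))=O(\theta^{1/r})\qquad(\theta\to0).
\]
In particular, the convergence is linear for every semisimple eigenvalue. Only
one eigenvector has to be close to $\V$, and the constants are independent of
$m$ once $m^3\theta^{1/r}$ is small. If $\lambda_1$ is simple and $m\theta$ is
small, one more QEP of order $m$ produces $u\in\V$ with
\[
\tan\angle(x_1,u)\le\Big(\frac{\kappa+\kappa^{-1}}{2}+O(m\theta)\Big)\tan\theta,
\]
where $\kappa$ is a condition number of the original problem. This gives
Shao's linear rates without randomness and without the factors depending on $m$
in the leading constants. We prove matching worst-case lower bounds for the
exponent and for the leading constants. We also show that \eqref{eq:old} is
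sharp, so the Ritz values alone cannot give such rates.

The rest of the paper has four sections. Section~\ref{sec:values} treats Ritz
values and extended Ritz values. Section~\ref{sec:vectors} treats refined vectors
and the additional step for simple eigenvalues. Section~\ref{sec:lower} contains
the lower bounds, and Section~\ref{sec:concl} concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $A^H$ for the
conjugate transpose, $A^+$ for the pseudoinverse and $e_j$ for the $j$th
coordinate vector. Singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ are in
decreasing order, and $\ee$ is the base of the natural logarithm.

\section{Convergence of Ritz values and extended Ritz values}\label{sec:values}

Let $(\lambda_1,x_1)$ be an eigenpair of \eqref{eq:qep} with $\|x_1\|=1$. We
exclude the trivial case $T(\lambda_1)=0$. Put $t_0=\|T(\lambda_1)\|$ and
$g=\dim\ker T(\lambda_1)$, and let $\sigma_+$ be the smallest nonzero singular
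value of $T(\lambda_1)$. The length $r$ of the longest Jordan chain of
$\lambda_1$ is the order of the pole of $T(\lambda)^{-1}$ at $\lambda_1$
\cite{GLR}. We can therefore fix $\gamma,t_1,\rho>0$ such that
\begin{equation}\label{eq:const}
\|T(\lambda)^{-1}\|\le\frac{\gamma}{|\lambda-\lambda_1|^{r}},\quad
\|T'(\lambda)\|\le t_1\quad(0<|\lambda-\lambda_1|\le\rho),\qquad
2t_1\rho\le\sigma_+ .
\end{equation}
None of these quantities depends on $\V$.

Set $P(\lambda)=T(\lambda)Q$ and $\sigma(\lambda)=\sigma_m(P(\lambda))$. If
$q\in\V$ is a unit vector at angle $\theta$ from $x_1$, then
$T(\lambda_1)q=T(\lambda_1)(I-x_1x_1^H)q$. Together with \eqref{eq:const} this
gives
\begin{equation}\label{eq:sigma}
\sigma(\lambda_1)\le t_0\sin\theta,\qquad
\sigma(\lambda)\ge|\lambda-\lambda_1|^r/\gamma\quad(|\lambda-\lambda_1|\le\rho).
\end{equation}

We begin with the ordinary Ritz values. Applying Elsner's determinant argument
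\cite{Elsner} to the QEP itself, instead of a linearization, gives an explicit
form of \cite[Theorem 2.1]{HJL} that holds for every $\theta$.

\begin{theorem}\label{thm:ritz}
If $\widehat M=Q^HMQ$ is nonsingular, then some Ritz value $\mu$ satisfies
\begin{equation}\label{eq:ritz}
|\mu-\lambda_1|\le(t_0\|\widehat M^{-1}\|)^{1/2}(\sin\theta)^{1/(2m)}.
\end{equation}
\end{theorem}

\begin{proof}
All singular values of $Q^HP(\lambda_1)$ are at most $t_0$, and the smallest is
at most $t_0\sin\theta$. Hence the $2m$ Ritz values $\mu_j$ satisfy
\[
\prod_j|\lambda_1-\mu_j|=|\det(\widehat M^{-1}Q^HP(\lambda_1))|
\le(t_0\|\widehat M^{-1}\|)^m\sin\theta .\qedhere
\]
\end{proof}

Example~\ref{ex} will show that neither the exponent nor the constant in
\eqref{eq:ritz} can be improved. The loss occurs because $Q^HP(\lambda)$ does not
inherit the lower bound in \eqref{eq:sigma}. We therefore keep the rectangular
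matrix $P(\lambda)$.

Let $\Phi(\lambda)=\sum_{k=0}^{2m}\Phi_k\lambda^k$ be the vector of all
$m\times m$ minors of $P(\lambda)$. By the Cauchy--Binet formula,
\begin{equation}\label{eq:gram}
\det\big(P(\zeta)^HP(\lambda)\big)=\Phi(\zeta)^H\Phi(\lambda)
=\sum_{j,k=0}^{2m}G_{jk}\bar\zeta^{\,j}\lambda^k,\qquad G_{jk}=\Phi_j^H\Phi_k .
\end{equation}
The matrix $G$ has order $2m+1$ and is positive semidefinite. Cholesky
elimination started from the last row gives $G=R^HR$ with $R$ lower triangular,
a zero pivot producing a zero row. With
$p_j(\lambda)=\sum_{k=0}^jR_{jk}\lambda^k$ we have
\begin{equation}\label{eq:sos}
\sum_{j=0}^{2m}|p_j(\lambda)|^2=\|\Phi(\lambda)\|^2
=\prod_{i=1}^m\sigma_i(P(\lambda))^2 .
\end{equation}
Since the QEP is regular, not all $p_j$ vanish identically.

\begin{definition}
The \emph{extended Ritz values} of \eqref{eq:qep} with respect to $\V$ are the
zeros of those polynomials $p_0,\dots,p_{2m}$ that do not vanish identically.
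\end{definition}

There are at most $m(2m+1)$ of them. The long vector $\Phi$ is never formed,
since $G$ is the two-dimensional discrete Fourier transform, suitably scaled,
of the values of \eqref{eq:gram} at pairs of $(2m+1)$st roots of unity. Thus all
$p_j$ are obtained from $MQ$, $DQ$ and $KQ$ in $O(nm^2+m^5)$ operations.

To explain the name, compare the coefficients of $\bar\zeta^{\,2m}$ in
\eqref{eq:gram}. This gives
$\bar R_{2m,2m}\,p_{2m}(\lambda)=\det((MQ)^HP(\lambda))$. If $M=I$, the zeros of
$p_{2m}$ are exactly the Ritz values. The same is true for any $M=M^H>0$ if the
construction is applied to $M^{-1/2}T(\lambda)$, which has the same eigenpairs as
$T(\lambda)$.

For a scalar or vector polynomial $f$, let $\|f\|_h$ be the root mean square of
$\|f(\lambda)\|$ over the circle $|\lambda-\lambda_1|=h$. The next lemma shows
that if $\sigma$ is much smaller at $\lambda_1$ than on this circle, then so is
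the product of all singular values, whatever the other $m-1$ of them do.

\begin{lemma}\label{lem:vol}
If $\sigma(\lambda)\ge a>0$ for $|\lambda-\lambda_1|=h$, then
$\|\Phi(\lambda_1)\|\le a^{-1}\sigma(\lambda_1)\|\Phi\|_h$.
\end{lemma}

\begin{proof}
Let $\Psi(\lambda)$ be the compound matrix formed by the minors of order $m-1$ of
$P(\lambda)$, with $\Psi=1$ if $m=1$. Its norm is the product of the $m-1$
largest singular values of $P(\lambda)$, so
$\|\Phi(\lambda)\|=\sigma(\lambda)\|\Psi(\lambda)\|$. As $\Psi$ is a matrix
polynomial, $\Psi(\lambda_1)$ is its mean over the circle. On the circle we have
$\|\Psi\|\le\|\Phi\|/a$. Hence $\|\Psi(\lambda_1)\|\le\|\Phi\|_h/a$, and
multiplication by $\sigma(\lambda_1)$ finishes the proof.
\end{proof}

We can now prove our main result on eigenvalues.

\begin{theorem}\label{thm:main}
Let \eqref{eq:qep} be regular, let \eqref{eq:const} hold, and put
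$\varepsilon=(\gamma t_0\sin\theta)^{1/r}$.
\begin{enumerate}
\item[\rm(i)] If $\ee\varepsilon\le\rho$, there is an extended Ritz value $\nu$
with
\begin{equation}\label{eq:main1}
|\nu-\lambda_1|\le\frac{2\ee m}{r}\,(\gamma t_0\sin\theta)^{1/r}.
\end{equation}
\item[\rm(ii)] There is $\varepsilon_0>0$, depending only on $r$, $g$, $\rho$ and
$\gamma\sigma_+$, such that if $m^3\varepsilon\le\varepsilon_0$, there is an
extended Ritz value $\nu$ with
\begin{equation}\label{eq:main2}
|\nu-\lambda_1|\le6\ee g\,(\gamma t_0\sin\theta)^{1/r}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
If $\Phi(\lambda_1)=0$, then every $p_j$ vanishes at $\lambda_1$, and $\lambda_1$
is itself an extended Ritz value. So let $\Phi(\lambda_1)\ne0$. Then $\theta>0$
by \eqref{eq:sigma}. Put $h=\ee\varepsilon$. If $h\le\rho$, then
\eqref{eq:sigma} and Lemma~\ref{lem:vol} with $a=h^r/\gamma$ yield
\begin{equation}\label{eq:dip}
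\ee^{r}\|\Phi(\lambda_1)\|\le\|\Phi\|_h .
\end{equation}
In particular some $p_j$ is nonconstant. Let $d$ be the distance from $\lambda_1$
to the nearest extended Ritz value. We may assume $d>0$.

(i) Splitting $p_j$ into linear factors shows that
\[
|p_j(\lambda)|\le(1+h/d)^{2m}|p_j(\lambda_1)|\qquad(|\lambda-\lambda_1|=h).
\]
By \eqref{eq:sos} we get $\|\Phi\|_h\le\ee^{2mh/d}\|\Phi(\lambda_1)\|$.
Comparison with \eqref{eq:dip} gives $d\le2mh/r$, which is \eqref{eq:main1}.

(ii) We find one $p_j$ that satisfies a version of \eqref{eq:dip} and has few
zeros near $\lambda_1$. The quotient
\[
k(h)=\frac{5/2+g\log(1+\gamma\sigma_+h^{-r})}{\log(\rho/(32h^{1/3}))}
\]
tends to $3rg$ as $h\to0$. Choose $h_0\in(0,1]$ so that $32h_0^{1/3}<\rho$ and
$k(h)<3rg+1$ for $0<h\le h_0$, and set $\varepsilon_0=h_0/\ee$. The hypothesis
reads $m^3h\le h_0$, and it implies
\begin{equation}\label{eq:small}
32m^2h\le32h^{1/3}<\rho .
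\end{equation}
Thus \eqref{eq:dip} is available. If $d\le h$ there is nothing to prove, so let
$d>h$.

Put $h_1=\rho/m$, and take $|\lambda-\lambda_1|=h_1$ and $|\zeta-\lambda_1|=h$.
Then $\|P(\lambda)-P(\zeta)\|\le2t_1h_1\le\sigma_+/m$. The intersection of $\V$
with $(\ker T(\lambda_1))^\perp$ has dimension at least $m-g$, so
\[
\sigma_i(P(\zeta))\ge\sigma_+-t_1h\ge\sigma_+/2\qquad(1\le i\le m-g).
\]
The remaining singular values, at most $g$ in number, are at least $h^r/\gamma$.
Multiplying the inequalities
$\sigma_i(P(\lambda))\le\sigma_i(P(\zeta))+\sigma_+/m$ and using
$(1+2/m)^m\le\ee^2$, we obtain $\|\Phi(\lambda)\|\le B\|\Phi(\zeta)\|$, where
\[
B=\ee^2(1+\gamma\sigma_+h^{-r})^g .
\]
Hence $\|\Phi\|_{h_1}\le B\|\Phi\|_h$. With \eqref{eq:sos} and \eqref{eq:dip} it
follows that
\[
\sum_j\big(\ee^{2r}|p_j(\lambda_1)|^2+B^{-2}\|p_j\|_{h_1}^2\big)
\le2\sum_j\|p_j\|_h^2 .
\]
This inequality must hold for at least one individual $p=p_j\not\equiv0$, and so
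\begin{equation}\label{eq:onep}
\ee^r|p(\lambda_1)|\le\sqrt2\,\|p\|_h,\qquad\|p\|_{h_1}\le\sqrt2\,B\|p\|_h .
\end{equation}

Let $k$ be the number of zeros of $p$, with multiplicity, in the disc
$|\lambda-\lambda_1|\le16mh$. There are at most $2m$ other zeros, and
$(1+1/(16m))^{2m}\le\ee^{1/8}$. Splitting $p$ into linear factors therefore gives
\[
\|p\|_h\le\ee^{1/8}(1+h/d)^k|p(\lambda_1)| .
\]
Note that $p(\lambda_1)\ne0$, $h/d<1$ and $\sqrt2\,\ee^{1/8}<\ee^{1/2}$.
Substitution into \eqref{eq:onep} yields
\begin{equation}\label{eq:two}
\frac{kh}{d}\ge r-\frac12\ge\frac r2,\qquad
\|p\|_{h_1}\le\ee^{1/2}2^kB\,|p(\lambda_1)| .
\end{equation}
Since $16mh<h_1$, Jensen's formula and the inequality between the geometric and
quadratic means give $\|p\|_{h_1}\ge(h_1/(16mh))^k|p(\lambda_1)|$. Consequently
\[
k\log\frac{\rho}{32m^2h}\le\frac12+\log B .
\]
By \eqref{eq:small} this implies $k\le k(h)<3rg+1$, so $k\le3rg$. The first
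inequality in \eqref{eq:two} now gives $d\le2kh/r\le6gh$, which is
\eqref{eq:main2}.
\end{proof}

Theorem~\ref{thm:main} allows $M$ to be singular, and it even allows
$\det(Q^HT(\lambda)Q)\equiv0$. The same list of values serves all eigenvalues at
once. As with Ritz values, the theorem asserts that a good value is on the list.
When $r=1$, residuals can be used to select it. Indeed, by \eqref{eq:sigma} and
\eqref{eq:main1}, the extended Ritz value with the least $\sigma(\nu)$ in the
disc $|\nu-\lambda_1|\le\rho$ satisfies
$|\nu-\lambda_1|\le\gamma\sigma(\nu)=O(m\theta)$ for small $m\theta$.

The following example is a quadratic version of \cite[Example 2]{Shao}, where the
rate $\theta^{1/m}$ is exhibited for the Ritz values of a matrix.

\begin{example}\label{ex}
Let $m\ge2$, $n=m+1$, $\beta\in\{0,1\}$, $c=\cos\theta$ and $s=\sin\theta$. Take
\[
M=I,\quad D=e_ne_1^T-e_1e_n^T,\quad
K=-\sum_{j=2}^ne_{j-1}e_j^T-\beta e_ne_2^T,\quad
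Q=[ce_1+se_n,e_2,\dots,e_m].
\]
The kernel of $K$ is spanned by $x_1=e_1$. The left null vector $y=e_n-\beta e_1$
satisfies $y^TDe_1=1$, so $\lambda_1=0$ is simple. (A shift of $\lambda$ makes it
nonzero, as is assumed in \cite{HJL}.) We have $Q^HDQ=0$, and $-Q^HKQ$ is a cyclic
shift with weights $s,\ c+\beta s,\ 1,\dots,1$. Thus the Ritz values solve
\begin{equation}\label{eq:exritz}
\mu^{2m}=s(c+\beta s).
\end{equation}
For $\beta=0$ we have $t_0=1$, and the ratio of the two sides of \eqref{eq:ritz}
is $c^{1/(2m)}$, which tends to one as $\theta\to0$.

The effect of the extension is easy to see if we take $m=1$ and $\beta=0$ in the
same formulas. Then
\[
P(\lambda)=(\lambda^2-sc)(ce_1+se_2)+(\lambda+s^2)(ce_2-se_1),
\]
so $p_2=\lambda^2-sc$ and $p_1=\lambda+s^2$. The Ritz values are $\pm\sqrt{sc}$,
and the additional value is $-s^2$.
\end{example}

\section{Convergence of refined vectors and corrected pairs}\label{sec:vectors}

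The residual argument of \cite{JS}, used for polynomial problems in
\cite{HS,HJL}, transfers Theorem~\ref{thm:main} to the vectors
\eqref{eq:refined}. For a multiple eigenvalue we measure the error by the angle to
the eigenspace $\mathcal X=\ker T(\lambda_1)$.

\begin{theorem}\label{thm:vec}
Let \eqref{eq:const} hold and $|\nu-\lambda_1|\le\rho$. Then every refined vector
$z$ for $\nu$ satisfies
\begin{equation}\label{eq:vec}
\sin\angle(z,\mathcal X)\le\frac{t_0\sin\theta+2t_1|\nu-\lambda_1|}{\sigma_+}.
\end{equation}
In particular, if $2\ee m\varepsilon\le\rho$ and $\nu$ is an extended Ritz value
nearest to $\lambda_1$, then
\begin{equation}\label{eq:vec2}
\sin\angle(z,\mathcal X)\le\frac{1}{\sigma_+}
\Big(t_0\sin\theta+\frac{4m}{r}\,\ee t_1(\gamma t_0\sin\theta)^{1/r}\Big).
\end{equation}
If also $m^3\varepsilon\le\varepsilon_0$, the factor $4m/r$ can be replaced by
$12g$.
\end{theorem}

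\begin{proof}
Since $\|T(\nu)-T(\lambda_1)\|\le t_1|\nu-\lambda_1|$, we have
\[
\sigma_+\sin\angle(z,\mathcal X)\le\|T(\lambda_1)z\|
\le\sigma(\nu)+t_1|\nu-\lambda_1|\le\sigma(\lambda_1)+2t_1|\nu-\lambda_1| .
\]
Now apply \eqref{eq:sigma} and Theorem~\ref{thm:main}.
\end{proof}

In the setting of \cite{HJL} we have $r=g=1$, so Theorems~\ref{thm:main}
and~\ref{thm:vec} replace $\theta^{1/(2m)}$ in \eqref{eq:old} by $\theta$.

For the rest of this section let $\lambda_1$ be simple. We look for the best
constants in front of $\theta$. Let $y_1$ be a unit left eigenvector, and put
\[
T_0=T(\lambda_1),\qquad b=T'(\lambda_1)x_1,\qquad J=T_0+bx_1^H,\qquad
\phi=\angle(y_1,b).
\]
Simplicity means that $\ker T_0={\rm span}\{x_1\}$ and $y_1^Hb\ne0$. Hence $J$ is
nonsingular and $\phi<\pi/2$. Let $\Pi$ be the orthogonal projector onto
$b^\perp$. The map $L=\Pi T_0:x_1^\perp\to b^\perp$ is invertible, and we set
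$\kappa=\|L\|\,\|L^{-1}\|$. Finally, fix
\[
\Gamma\ge\max\{1,\|J^{-1}\|,\|T_0\|,\|T'(\lambda_1)\|,\|M\|\}.
\]

\begin{lemma}\label{lem:simple}
For a simple eigenvalue we have $\sigma_+\ge1/\Gamma$, and \eqref{eq:const} holds
with $r=1$, $\gamma=2\Gamma$, $t_1=3\Gamma$ and $\rho=1/(6\Gamma^2)$.
\end{lemma}

\begin{proof}
The first claim holds because $T_0=J$ on $x_1^\perp$. Let $0<|\delta|\le\rho$ and
$X=I-x_1x_1^H$. Then $\|T'(\lambda_1+\delta)\|\le3\Gamma$ and
\[
T(\lambda_1+\delta)(X+\delta^{-1}x_1x_1^H)
=J+\delta T'(\lambda_1)X+\delta M(\delta X+x_1x_1^H).
\]
The right side differs from $J$ by at most $2\Gamma\rho<1/(2\Gamma)$, so its
inverse has norm at most $2\Gamma$. Thus
$\|T(\lambda_1+\delta)^{-1}\|\le2\Gamma/|\delta|$. Lastly,
$2t_1\rho=1/\Gamma\le\sigma_+$.
\end{proof}

Given $\nu$ and its refined vector $z$, define
\[
\widetilde J=T(\nu)(I-zz^H)+T'(\nu)zz^H
\]
and consider the QEP of order $m$
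\begin{equation}\label{eq:pg}
(\widetilde JQ)^HT(\xi)Q\hat u=0 .
\end{equation}
If $\xi$ is its eigenvalue nearest to $\nu$ and $u=Q\hat u$, we call $(\xi,u)$ the
\emph{corrected pair} obtained from $\nu$. Forming \eqref{eq:pg} needs only $Q$,
$MQ$, $DQ$ and $KQ$, and costs $O(nm^2)$ operations. The test space is the range
of the Jacobian of the residual, as in the Gauss--Newton method. The same
Jacobian, taken at the exact eigenpair, appears in the analysis of
\cite[Lemma 1]{Shao}.

We use the Kantorovich inequality \cite{HJ} in the following form. If $A$ is
Hermitian positive definite with condition number $\kappa^2$, then
\begin{equation}\label{eq:kant}
\|w\|\,\|Aw\|\le\tfrac12(\kappa+\kappa^{-1})\,w^HAw\qquad\text{for all }w.
\end{equation}

\begin{theorem}\label{thm:corr}
Let $\lambda_1$ be simple. There are $\eta_0,C>0$, depending only on $\Gamma$,
such that whenever $\eta=|\nu-\lambda_1|+\tan\theta\le\eta_0$, the QEP
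\eqref{eq:pg} is regular, its eigenvalue nearest to $\nu$ is unique and simple,
and
\begin{align}
\tan\angle(x_1,u)&\le\Big(\frac{\kappa+\kappa^{-1}}2+C\eta\Big)\tan\theta,
\label{eq:cvec}\\
|\xi-\lambda_1|&\le\Big(\frac{\|L\|\tan\phi}{\|b\|}+C\eta\Big)\tan\theta .
\label{eq:cval}
\end{align}
\end{theorem}

\begin{proof}
All constants implied by $O(\cdot)$ depend only on $\Gamma$, and $\eta_0$ is taken
small in terms of $\Gamma$. Write $\tau=\tan\theta$. By \eqref{eq:vec} and
Lemma~\ref{lem:simple}, $\|zz^H-x_1x_1^H\|=\sin\angle(x_1,z)=O(\eta)$. Hence
$\widetilde J=J+O(\eta)$.

Define $f$ by $x_1+f=QQ^Hx_1/\cos^2\theta$. Then $f\perp x_1$ and $\|f\|=\tau$.
Let $Q_0$ be an orthonormal basis of the $(m-1)$-dimensional space
$\V_0=\V\cap x_1^\perp$, and put
\[
Z=[x_1,Q_0],\quad\widetilde Z=[x_1+f,Q_0],\quad S=(JZ)^+,\quad
\widetilde S=(\widetilde J\widetilde Z)^+ .
\]
Blocks involving $Q_0$ are absent if $m=1$. We have $\sigma_m(JZ)\ge1/\Gamma$ and
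$\widetilde J\widetilde Z=JZ+O(\eta)$. So $\widetilde J\widetilde Z$ has full
column rank and $\widetilde S=S+O(\eta)$. As $\widetilde Z$ is a basis of $\V$,
problem \eqref{eq:pg} with $\xi=\lambda_1+\delta$ is equivalent to the eigenvalue
problem for
\[
F(\delta)=\widetilde S\,T(\lambda_1+\delta)\widetilde Z .
\]

Let $a=ST_0f=O(\tau)$ have first entry $a_1$ and remaining part $a_2$. Since
$JZ=[b,T_0Q_0]$, we have $S[b,T_0Q_0]=I$. For $|\delta|\le1$,
\[
T(\lambda_1+\delta)(x_1+f)=\delta b+T_0f+O(|\delta|^2+|\delta|\tau).
\]
With $\omega=(|\delta|+\tau)(|\delta|+\eta)$ it follows that
\[
F(\delta)=\begin{bmatrix}
\delta+a_1+O(\omega)&O(|\delta|+\eta)\\
a_2+O(\omega)&I+O(|\delta|+\eta)\end{bmatrix}.
\]
Hence there is $\rho_1>0$, depending only on $\Gamma$, such that for
$|\delta|,\eta\le\rho_1$ the trailing block has an inverse of norm at most $2$,
and its Schur complement $\psi$ is holomorphic with
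\[
\psi(\delta)=\delta+a_1+O(\omega),\qquad
|\psi(\delta)-\delta-a_1|\le\tfrac12(|\delta|+\tau).
\]
If $\eta_0$ is small compared with $\rho_1$, then $|\psi(\delta)-\delta|<\rho_1$
for $|\delta|=\rho_1$. By Rouch\'e's theorem, $\det F$ has exactly one zero
$\delta_*$ in $|\delta|<\rho_1$, counted with multiplicity. It satisfies
$|\delta_*|\le2|a_1|+\tau=O(\tau)$. Thus $\lambda_1+\delta_*$ is within $O(\eta)$
of $\nu$, while every other eigenvalue of \eqref{eq:pg} is at least $\rho_1-\eta$
away from $\nu$. So $\xi=\lambda_1+\delta_*$.

At $\delta_*$ we have $\omega=O(\eta\tau)$. The null vector of $F(\delta_*)$ with
first entry $1$ has remaining part $-a_2+O(\eta\tau)$. With
$w=f-Q_0a_2\in x_1^\perp$ we conclude that
\begin{equation}\label{eq:first}
\xi-\lambda_1=-a_1+O(\eta\tau),\qquad\tan\angle(x_1,u)=\|w\|+O(\eta\tau).
\end{equation}

It remains to bound $w$ and $a_1$. The least squares residual
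\[
v=T_0f-JZa=T_0w-a_1b
\]
is orthogonal to $b$ and to $T_0\V_0$. Hence $v=\Pi v=Lw$ and $Lw\perp L\V_0$.
Since $w-f\in\V_0$, the operator $A=L^HL$ satisfies
\begin{equation}\label{eq:orth}
\|Lw\|^2=w^HAw=f^HAw=(Lf)^HLw .
\end{equation}
By \eqref{eq:kant} and \eqref{eq:orth},
$\|w\|\,\|Aw\|\le\frac12(\kappa+\kappa^{-1})\tau\|Aw\|$. Thus
$\|w\|\le\frac12(\kappa+\kappa^{-1})\tau$, and \eqref{eq:first} gives
\eqref{eq:cvec}. From \eqref{eq:orth} we also get $\|v\|\le\|L\|\tau$. As
$y_1^HT_0=0$ and $v\perp b$,
\[
|a_1|\,\|b\|\cos\phi=|y_1^Hv|\le\|v\|\sin\phi\le\|L\|\tau\sin\phi .
\]
Together with \eqref{eq:first}, this proves \eqref{eq:cval}.
\end{proof}

Theorem~\ref{thm:main}(i) and Lemma~\ref{lem:simple} supply a starting value with
$|\nu-\lambda_1|\le4\ee\Gamma^2m\sin\theta$. This gives the following result.

\begin{corollary}\label{cor}
Let $\lambda_1$ be simple. There are $c_1,C_1>0$, depending only on $\Gamma$, such
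that if $m\tan\theta\le c_1$, the corrected pair obtained from an extended Ritz
value nearest to $\lambda_1$ satisfies \eqref{eq:cvec} and \eqref{eq:cval} with
$C\eta$ replaced by $C_1m\tan\theta$.
\end{corollary}

The leading constants in \eqref{eq:cvec} and \eqref{eq:cval} are at most
$t_0\|L^{-1}\|$ and $t_0/|y_1^Hb|$. Those in \cite[Theorem 2]{Shao} exceed these
two numbers by factors of at least $\sqrt{m(m-1)/\delta}$ and $\sqrt{m/\delta}$,
respectively, where $4\delta$ bounds the failure probability.

If $M=M^H>0$, Theorem~\ref{thm:ritz} shows that an ordinary Ritz value can also
be used as $\nu$. This is cheaper and gives the same leading constants as
$\theta\to0$ with $m$ fixed. The guarantee then requires $\theta$ to be
exponentially small in $m$, whereas Corollary~\ref{cor} requires only that
$m\theta$ be small.

We return to Example~\ref{ex} with $m\ge2$ and $\beta=1$. Here $b=e_n$, the map
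$L$ is an isometry, and $J$ is a unitary matrix times $I-e_1e_2^T$. So $\kappa=1$
and we may take $\Gamma=2$ for every $m$. Let $\mu$ be any Ritz value, assumed
small, and let $z=(z_j)$ be its refined Ritz vector. All constants in this
paragraph are absolute. By \eqref{eq:exritz}, $s\le|\mu|^{2m}$, so
Theorem~\ref{thm:vec} and its proof give $\sin\angle(e_1,z)=O(|\mu|)$ and
$\sigma(\mu)=O(|\mu|)$. Hence
\[
T(\mu)z=Kz+\mu z_1e_n+O(|\mu|^2),\qquad T(\mu)e_2=-(e_1+e_n)+\mu^2e_2 .
\]
Since $Q^Hz$ is a right singular vector of $P(\mu)$, we have
$(T(\mu)e_2)^HT(\mu)z=\sigma(\mu)^2z_2$. Using $(e_1+e_n)^TKz=-2z_2$, we find
$2z_2=\mu z_1+O(|\mu|^2)$. Therefore
\[
\sin\angle(x_1,z)\ge|z_2|\ge\tfrac12|\mu|-O(|\mu|^2),\qquad
|\mu|\ge(\sin\theta)^{1/(2m)} .
\]
So the rate \eqref{eq:old} is attained by the refined Ritz vectors as well.

Now fix a small $\mu_0>0$ and let $m$ grow, with $s(c+s)=\mu_0^{2m}$. Then
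$\theta\to0$ exponentially fast. Yet every Ritz value has error $\mu_0$, and every
refined Ritz vector has error at least $\mu_0/4$. On the same subspaces,
Corollary~\ref{cor} gives $\tan\angle(x_1,u)=(1+o(1))\tan\theta$, which is
asymptotically the error of the best vector in $\V$.

\section{Optimality of the exponent and the constants}\label{sec:lower}

By an \emph{extraction rule} we mean any deterministic or randomized procedure
that receives $Q$, $MQ$, $DQ$ and $KQ$ and returns numbers and nonzero vectors of
$\V$. The Rayleigh--Ritz method, its refined, harmonic and randomized variants,
and the procedures above applied to $T$ are of this kind. We use the standard
device of constructing several problems that give the rule identical data.

\begin{theorem}\label{thm:low1}
Let $r,\ell\ge1$ be integers, let $0<\delta\le1/4$, and let an extraction rule
return at most $\ell$ numbers and $\ell$ vectors. There are a QEP with $M=I$ and
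$n=2r$, an eigenvalue $\lambda_1$ with a single Jordan chain of length $r$, and a
subspace with $m=r$ and $0<\sin\theta\le\sqrt r\,\delta^r$, such that with
probability at least $1/2$ all returned numbers $\nu$ and vectors $z$ satisfy
\[
|\nu-\lambda_1|\ge\frac{\delta}{12\ell},\qquad
\angle(x_1,z)\ge\frac{\delta}{12\ell}.
\]
Moreover, \eqref{eq:const} holds with $\gamma$, $t_0$, $t_1$, $1/\rho$ and
$1/\sigma_+$ bounded in terms of $r$ alone.
\end{theorem}

\begin{proof}
Let $E$ be the upper shift matrix of order $r$ and
$\Delta={\rm diag}(\delta^r,\dots,\delta)$, so that $\Delta E=\delta E\Delta$. For
$\zeta\in[0,\delta]$, let $C_\zeta$ be the companion matrix of
$(\lambda-\zeta)^r$ that differs from $E$ only in its last row. The $j$th entry of
that row has modulus $\binom r{j-1}\zeta^{r-j+1}$. Hence
$W=(C_\zeta-E)\Delta^{-1}$ has norm at most $2^r$. Put
\[
A_\zeta=\begin{bmatrix}I&0\\ \Delta&I\end{bmatrix}
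\begin{bmatrix}C_\zeta&W\\0&\delta E-I\end{bmatrix}
\begin{bmatrix}I&0\\-\Delta&I\end{bmatrix},\qquad
Q=\begin{bmatrix}I\\0\end{bmatrix},\qquad
T(\lambda)=(\lambda+1)(\lambda I-A_\zeta).
\]
Multiplying out gives $A_\zeta Q=\left[\begin{smallmatrix}E\\ \Delta
\end{smallmatrix}\right]$. So the data do not depend on $\zeta$.

The eigenvalue $\lambda_1=\zeta$ has a single Jordan chain of length $r$. For
$0<|\lambda-\zeta|\le1/4$ we have $|\lambda+1|\ge3/4$ and
\[
(\lambda I-C_\zeta)^{-1}=\sum_{k=0}^{r-1}
\frac{(C_\zeta-\zeta I)^k}{(\lambda-\zeta)^{k+1}},\qquad
\|((\lambda+1)I-\delta E)^{-1}\|\le2 .
\]
This bounds $\gamma$ in terms of $r$. The bounds on $t_0$ and $t_1$ follow from
the boundedness of $A_\zeta$. If $\delta,\zeta\in[0,1/4]$ and $W$ with
$\|W\|\le2^r$ vary independently, the matrices $T(\zeta)$ form a compact set and
all have rank $2r-1$. So $\sigma_+$ is bounded below, and $\rho$ can be chosen in
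terms of $r$.

An eigenvector is $x_\zeta=\left[\begin{smallmatrix}v\\ \Delta v
\end{smallmatrix}\right]$ with $v=(1,\zeta,\dots,\zeta^{r-1})^T$. Thus
$0<\tan\theta\le\sqrt r\,\delta^r$ and $\|x_\zeta\|^2\le2$.

Let $a=\delta/(12\ell)$. A given number is closer than $a$ to $\zeta$ only for
$\zeta$ in a set of measure at most $2a$. If $r\ge2$, the first two entries of
$x_\zeta$ and Lagrange's identity give
$\sin\angle(x_\zeta,x_{\zeta'})\ge|\zeta-\zeta'|/2$. A given vector is then at an
angle less than $a$ from $x_\zeta$ only for $\zeta$ in a set of diameter at most
$4a$. If $r=1$ this set is empty, because $\theta=\arctan\delta>a$. So any one
output violates the asserted inequalities for a set of $\zeta$ of measure at most
$6a\ell=\delta/2$. The distribution of the output does not depend on $\zeta$, and
averaging over $\zeta\in[0,\delta]$ gives the result.
\end{proof}

Thus the exponent $1/r$ in Theorems~\ref{thm:main} and~\ref{thm:vec} cannot be
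increased by any rule whose list has a length bounded in terms of $m$. We next
consider rules that, like the one in Theorem~\ref{thm:corr}, also receive a
starting value $\nu$ and return one pair $(\xi,u)$.

\begin{theorem}\label{thm:low2}
Fix such a rule, $\kappa_0\ge1$ and $\phi_0\in[0,\pi/2)$. There is a family of
QEPs with $M=I$, $n=3$, $m=2$, a simple eigenvalue and bounded $\Gamma$, along
which $0<\theta\to0$, $|\nu-\lambda_1|=O(\theta)$, $\kappa\to\kappa_0$,
$\phi\to\phi_0$ and
\[
\mathbb E\tan\angle(x_1,u)\ge\Big(\frac{\kappa+\kappa^{-1}}2-o(1)\Big)\tan\theta .
\]
There is another such family along which
\[
\mathbb E\,|\xi-\lambda_1|\ge\Big(\frac{\|L\|\tan\phi}{\|b\|}-o(1)\Big)\tan\theta .
\]
Here $\mathbb E$ is the expectation over the random choices of the rule, if any.
\end{theorem}

\begin{proof}
Let $\chi=\tan\phi_0$, $0<\alpha\le1$ and $\beta\ge0$. Take $M=D=I$,
$Q=[e_1,e_2]$, $\nu=0$ and
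\[
K_\pm=\begin{bmatrix}0&0&\pm\chi\\0&\alpha&\pm\beta\\-t&0&1\end{bmatrix}.
\]
The two signs give the same data. At $t=0$ the eigenvalue $0$ is simple, with
\[
x_1=b=e_1,\qquad y_1\parallel(1,0,\mp\chi)^T,\qquad\phi=\phi_0,\qquad
L=\begin{bmatrix}\alpha&\pm\beta\\0&1\end{bmatrix}.
\]
The eigenpair is analytic in $t$ near $0$. Hence $\Gamma$ stays bounded, and
$\kappa$, $\phi$, $\|L\|$ and $\|b\|$ are continuous in $t$. The three rows of the
eigenvalue equation give, as $t\downarrow0$,
\[
\lambda_\pm=\mp\chi t+O(t^2),\qquad
x_\pm=(1,\mp\beta t/\alpha,t)^T+O(t^2),\qquad\tan\theta=t+O(t^2).
\]

For the first claim choose $\alpha=2/(\kappa_0+\kappa_0^{-1})$ and
$\beta=\sqrt{1-\alpha^2}$. At $t=0$,
\[
\kappa+\kappa^{-1}=\frac{{\rm trace}(L^HL)}{|\det L|}=\frac2\alpha,
\]
so $\kappa=\kappa_0$. The reflection $U={\rm diag}(1,1,-1)$ fixes every $u\in\V$.
Therefore
\[
\angle(u,x_+)+\angle(u,x_-)=\angle(u,x_+)+\angle(u,Ux_-)
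\ge\angle(x_+,Ux_-)=\frac{2t}{\alpha}+O(t^2).
\]
Taking expectations, for each $t$ one of the two signs has expected error at
least $t/\alpha-O(t^2)$.

For the second claim choose $\alpha=1/\kappa_0$ and $\beta=0$. At $t=0$ we have
$\kappa=\kappa_0$ and $\|L\|=\|b\|=1$. Every $\xi$ satisfies
$|\xi-\lambda_+|+|\xi-\lambda_-|\ge2\chi t-O(t^2)$, and we conclude in the same
way.
\end{proof}

\section{Conclusions}\label{sec:concl}

The rate $\theta^{1/(2m)}$ of \cite{HJL} is the true worst-case rate of Ritz
values and, for $m\ge2$, of refined Ritz vectors. For every finite eigenvalue of
a regular QEP, the same subspace yields an extended Ritz value and a refined
vector that approach the eigenvalue and its eigenspace at the rate
$\theta^{1/r}$. For a simple eigenvalue, one correction gives the linear bounds
\eqref{eq:cvec} and \eqref{eq:cval}. The exponent and the two leading constants
are optimal in the worst-case sense of Section~\ref{sec:lower}.

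Our analysis does not cover rounding errors. Computing the polynomials $p_j$ from
determinants may be ill conditioned in floating point arithmetic, and a stable
way to obtain the extended Ritz values remains to be found. The correction step
needs only a singular value decomposition and a dense QEP solver, and it can be
started from any sufficiently accurate approximation of a simple eigenvalue.

\end{document}
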